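# Scaling laws for the partial controllability of directed Gaussian networks with unilateral inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network with generic weights can be controlled from any single node, provided the input is free to change sign. We ask how many nodes remain controllable when it is not. We consider a complete directed network with $n$ nodes, i.i.d. centered Gaussian weights, and $m$ unilateral inputs acting on distinct nodes. For fixed $m$ and prescribed inputs, the largest controllable node subset has size of order $n^{1/4}(\log n)^{3/4}$ with high probability. Optimal placement leaves this order unchanged for $m=1$ and raises it to $n^{1/4}(\log n)^{3/2}$ for every fixed $m\ge2$. As $m$ grows, the size grows at the exponential rate $(2\sqrt2)^m$ until it saturates, and a greedy algorithm attains the optimum within a factor $O(m^{9/4})$. For prescribed inputs with $m\gg\log\log n$ and $2^m\ll\sqrt n$, we obtain a Weibull limit law. Controlling the whole network takes $\frac12\log_2n-\Theta(\log\log n)$ inputs.

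## I. Introduction

Two basic questions in network control are where to inject the inputs [1] and which nodes can then be steered [2]. Random networks are the usual benchmark for both. For dense random networks and unconstrained inputs the answer is simple: one driver node suffices to control all the others, even for discrete weight distributions [3].

Many actuators, however, work in one direction only. A node of a power grid may be a generator or a load, and a drug may activate or inhibit its target. Under this constraint, complete controllability requires the Kalman condition together with the absence of a real left eigenvector that all the inputs push the same way [4], [5]. Lindmark and Altafini used this criterion to select inputs for networks [6], and Eden et al. studied its counterpart for outputs [7]. Ancona et al. [8] posed the problem of placing $m$ unilateral inputs so as to maximize the number of controllable nodes, and proposed a heuristic for it. They also observed that this number can exceed the dimension of the largest reachable subspace.

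We are not aware of any result that determines the typical value of this optimum in a large directed network. The description of the reachable cone in [8] would give $n-O(\sqrt n)$ nodes for a single input, but that description is incorrect (Remark 1). For i.i.d. centered Gaussian weights and inputs on distinct nodes, we prove that:

1. a fixed number of prescribed inputs, or one optimally placed input, controls on the order of $n^{1/4}(\log n)^{3/4}$ nodes with high probability (Theorem 1);
2. for prescribed inputs with $m/\log\log n\to\infty$ and $2^m=o(\sqrt n)$, the number of controllable nodes divided by $2^{3m/2}n^{1/4}$ has an explicit Weibull limit (Theorem 2);
3. for $2\le m\le\log_2n$, the optimum is $\min\{n,n^{1/4}(2^m\log n)^{3/2}\}$ up to a factor $O(m^{9/4})$, with high probability (Theorem 3).

The exponents come from the shape of the spectrum, which fills a disc. The rightmost real eigenvalue that all inputs push the same way cuts off a cap of this disc. The modes inside the cap are controllable. The main work is to bound how many further nodes can be controlled through the transients of the remaining modes.

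Three of our tools adapt known ideas. The recursion in Lemma 4 is a matrix version of one used for eigenvector overlaps by Bourgade and Dubach [9]. The approximation in Lemma 5 exploits the phenomenon behind the low numerical rank of Gramians [10]. The algorithm uses the halving and pigeonhole argument of Kleitman and Spencer for independent set families [11].

## II. Preliminaries

We denote by $e_i$ the coordinate vectors, by $\|\cdot\|$ the Euclidean or operator norm, and by $\sigma_{\min}$ the least singular value. Positive constants $c,C$ may change from line to line and are absolute unless they carry a subscript. All asymptotic statements refer to $n\to\infty$, and *w.h.p.* means with probability tending to one. A *Gaussian matrix* has independent $N(0,1)$ entries, and $G$ is an $n\times n$ Gaussian matrix. We use the following known facts.

**(P1)** The singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [12]. If $\Gamma$ is an $n\times b$ Gaussian matrix, then $\Gamma(\Gamma^T\Gamma)^{-1/2}$ is a uniformly distributed orthonormal frame. Consequently:

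- if $b\le a/9$, an $a\times b$ submatrix of a Haar orthogonal $n\times n$ matrix has all its singular values in $[\frac13,3]\sqrt{a/n}$, except with probability $4e^{-ca}$;
- if $b\le\log_2n$, then $\|(\Gamma^T\Gamma/n)^{-1/2}-I\|\le n^{-1/4}$, except with probability $2e^{-c\sqrt n}$.

**(P2)** Condition on the spectrum of $G$ and select real eigenvalues $x_1,\dots,x_r$. The real Schur decomposition gives $G^TQ=QT$, where $T$ is upper triangular with diagonal $x_1,\dots,x_r$ and independent $N(0,1)$ entries above it, and $Q$ is an independent uniform $n\times r$ orthonormal frame [13].

**(P3)** W.h.p. $G$ has an eigenvector matrix with condition number at most $n^4$ [14, Theorem 1.7].

**(P4)** Let $F(v)=\sum_{k=0}^{n-2}v^k/k!$ and let $\varphi$ be the standard normal density. The real eigenvalues of $G$ have intensity
$$\rho(x)=\varphi(0)e^{-x^2}F(x^2)+\tilde\rho(x),$$
where $\tilde\rho(x)$ lies between $0$ and the $\chi_n$ density at $|x|$. Their correlation functions are Pfaffians with blocks $\left[\begin{smallmatrix}\mathsf D(x,y)&\mathsf S(x,y)\\-\mathsf S(y,x)&\mathsf I(x,y)\end{smallmatrix}\right]$, where
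$$\mathsf D(x,y)=(y-x)\varphi(x-y)e^{-xy}F(xy),$$
$$\mathsf S(x,y)=\rho(x)-\int_x^y\mathsf D(x,v)\,dv,\qquad \mathsf I(x,y)=\tfrac12\operatorname{sgn}(x-y)-\int_y^x\mathsf S(v,y)\,dv .$$
The eigenvalues in the upper half-plane have intensity $\rho^c(z)=\pi^{-1}\psi(\Im z)e^{-|z|^2}F(|z|^2)$. Here $\psi(y)=\sqrt{2\pi}\,ye^{2y^2}\operatorname{erfc}(\sqrt2y)$ is at most $1$ and tends to $1$ as $y\to\infty$. The Pfaffian formula for their two-point function, together with $\psi\le1$, gives
$$|\rho_2^c(z,\zeta)-\rho^c(z)\rho^c(\zeta)|\le\frac{|z-\bar\zeta|^2}{\Im z\,\Im\zeta}\,e^{-|z|^2-|\zeta|^2}\big(|F(z\zeta)|^2+|F(z\bar\zeta)|^2\big).\tag{1}$$
See [15], [16], which cover both parities of $n$ and build on work of Edelman, Kostlan and Shub, Forrester and Nagao, and Borodin and Sinclair.

**(P5)** For $k\ge1$, $\mathbb E\operatorname{tr}G^{2k}=n(n+2)\cdots(n+2k-2)$ [17].

The *depth* of an eigenvalue $z$ of $G$, and of the corresponding eigenvalue of $G/\sqrt n$, is $\sqrt n-\Re z$. Let $\nu(L)$ be the number of eigenvalues of depth less than $L$, and set $L_0=6\sqrt{\log n}$.

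**Lemma 1.** *W.h.p. the spectral radius of $G$ is at most $\sqrt n+L_0$. Moreover, the following hold w.h.p. for deterministic $J$, $s$ and $L$.*

*(i) An interval $J\subseteq[0,\sqrt n-L_0]$ with $|J|\to\infty$ contains $(1+o(1))|J|/\sqrt{2\pi}$ eigenvalues of $G$. If $1\le s=o(|J|)$, then at least $c|J|/s$ of them have mutual distances at least $s$.*

*(ii) If $L_0\le L\le\sqrt n$, then $\nu(L)/(n^{1/4}L^{3/2})$ lies between $c$ and $C$. If also $L=o(\sqrt n)$, this ratio equals $4\sqrt2/(3\pi)+o(1)$.*

*Proof.* Note that $e^{-v}F(v)=\mathbb P(\mathrm{Poisson}(v)\le n-2)$. The Poisson and $\chi_n$ tail bounds show that $\rho$ is bounded and that the expected number of eigenvalues of modulus above $\sqrt n+L_0$ tends to zero.

*Statement (i).* By the same tail bounds, on $J\times J$ the entries $\mathsf D,\mathsf S,\mathsf I$ are within $O(n^{-10})$ of
$$(y-x)\varphi(x-y),\qquad\varphi(x-y),\qquad\operatorname{sgn}(x-y)\int_{|x-y|}^\infty\varphi .$$
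Hence correlation functions of order at most four are bounded. They also factorize over two groups of points at distance $v$, up to an error $O(e^{-cv^2}+n^{-10})$. The number of eigenvalues in $J$ therefore has mean $|J|/\sqrt{2\pi}+o(1)$ and variance $O(|J|)$.

Split $J$ into windows of length between $s$ and $2s$, and let $Z_k$ count the eigenvalues in window $k$. Then $\sum_kZ_k^2$ has mean $O(|J|s)$ and variance $O(|J|s^3)=o(|J|^2s^2)$. By Cauchy–Schwarz, the number of occupied windows is w.h.p. at least $(\sum Z_k)^2/\sum Z_k^2\ge c|J|/s$. Select one eigenvalue from every second occupied window.

*Statement (ii).* Put $H=n^{1/4}L^{1/2}\ge L$. W.h.p. the eigenvalues being counted are those in the rectangle $|\Re z-\sqrt n|\le L$, $|\Im z|\le2H$. By (P4), their expected number is $a/\pi+o(LH)$, where $a$ is the area of the cap $\{|z|\le\sqrt n,\ \Re z>\sqrt n-L\}$.

The part with $|\Im z|\le H/\log n$ has expected count $o(LH)$. On the rest of the upper half, the fraction in (1) is $O(\log^2n)$. Since $\int_{\mathbb C}e^{-|z|^2-|\zeta|^2}|F(z\zeta)|^2\,d^2\zeta\le\pi$, the count there has variance $O(LH\log^2n)=o(L^2H^2)$. Finally, $a\asymp LH$, and $a\sim\frac{4\sqrt2}3LH$ when $L=o(\sqrt n)$. ∎

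## III. Problem formulation

Consider the network system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m_{\ge0}.$$

**Assumption 1.** The columns $b_1,\dots,b_m$ of $B$ have the form $\pm e_i$, with distinct indices $i$. These indices are the *driver nodes*, and such a matrix $B$ is *admissible*.

**Assumption 2.** $A=G/\sqrt n$.

Both assumptions are in force except in the example closing Section V. For $m=1$, Assumption 1 is that of [8]. For $m\ge2$ it also excludes repeated driver nodes. Without this restriction the problem is trivial, since the pair $e_i,-e_i$ is an unconstrained input and almost surely controls the whole network.

Almost surely $A$ is *generic*, meaning that its eigenvalues are simple and no left eigenvector has a zero entry. The law of $A$ is invariant under orthogonal conjugation, and $\|A\|\le3$ w.h.p.

**Definition 1.** A node subset $S$ is *unilaterally controllable* if, from every initial state, $(x_i)_{i\in S}$ can be driven to every point of $\mathbb R^S$ in finite time by a nonnegative input.

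We study
$$N(A,B)=\max\{|S|:S\text{ is unilaterally controllable}\},\qquad N_m^\star=\max_{B\text{ admissible}}N(A,B).$$
We call an admissible $B$ *prescribed* if it does not depend on $A$. The subset $S$ may always depend on $A$.

## IV. Number of unilaterally controllable nodes

### A. Blocking eigenvalues

We start from the standard separation criterion (compare [5], [7]). A vector $w$ is a *dual vector* if $w^Te^{At}b_j\ge0$ for all $t\ge0$ and all $j$.

**Lemma 2.** *A subset $S$ is unilaterally controllable if and only if no nonzero dual vector is supported on $S$.*

*Proof.* A dual vector satisfies $w^Tx(t)\ge0$ whenever $x(0)=0$, which proves necessity.

Conversely, the values of $(x_i)_{i\in S}$ reachable from the origin form a convex cone. Short pulses approximate the states $e^{At}b_j$, so under the stated condition this cone lies in no half-space and equals $\mathbb R^S$. By waiting at the origin, all the vectors $\pm e_i$, $i\in S$, can be reached at a common time. Every vector of $\mathbb R^S$ can then be reached at that time, so any free response can be compensated. ∎

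In particular, our results are unchanged if $A$ is multiplied by a positive number or stabilized by subtracting a multiple of the identity.

**Definition 2.** A real eigenvalue of $A$ is *blocking* if it has a unit left eigenvector $l$ such that $h=B^Tl$ has positive entries. It is *firm* if, in addition, $\min_jh_j\ge n^{-1/8}\|h\|$.

The next lemma combines the oscillation argument of [5] with the projection used in [8, Corollary 2].

**Lemma 3.** *If $A$ is generic and no eigenvalue of depth less than $L$ is blocking, then $N(A,B)\ge\nu(L)$.*

*Proof.* Let $E$ be the real invariant subspace of these $\nu(L)$ eigenvalues. Suppose that a dual vector $w$ is not orthogonal to $E$. Let $\sigma$ be the largest real part of an eigenvalue whose right eigenvector is not annihilated by $w^T$. Then
$$e^{-\sigma t}w^Te^{At}b_j=f_j(t)+o(1)\qquad(t\to\infty),$$
where each $f_j$ is a trigonometric polynomial, nonzero by genericity.

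By almost periodicity $f_j\ge0$, and hence $f_j$ has positive mean. This mean is the coefficient of the real mode $\sigma$. Thus $\sigma$ is a blocking eigenvalue of depth less than $L$, a contradiction.

So all dual vectors are orthogonal to $E$. Choose $S$ such that the coordinate projection $E\to\mathbb R^S$ is bijective, and apply Lemma 2. ∎

The signs of a uniform unit vector in $\mathbb R^m$ are independent of the moduli of its entries. Moreover, for $m\le\log_2n$,
$$\mathbb P\big(\text{some entry has modulus at most }2n^{-1/8}\big)\le Cm^{3/2}n^{-1/8}=o(1).\tag{2}$$
For prescribed $B$, a given real eigenvalue is thus firm with probability $(1-o(1))2^{1-m}$. These events are dependent, since the eigenvectors are not orthogonal, but an exponential bound still holds.

**Lemma 4.** *Let $m\le\log_2n$ and let $B$ be prescribed. Condition on the spectrum, and let $x_1>\dots>x_r$ be real eigenvalues of $G$ with gaps at least $\sqrt m$. The probability that none of them is firm is at most $2e^{-cr2^{-m}}+2e^{-c\sqrt n}$.*

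*Proof.* Take $Q$ and $T$ from (P2). We may write $B^TQ=(\Gamma^T\Gamma)^{-1/2}[g_1,\dots,g_r]$, where the $g_i^T$ are the first rows of an $n\times m$ Gaussian matrix $\Gamma$ independent of $T$.

Let $T_i$ be the leading $i\times i$ block of $T$, and let $v_i$ be the part of column $i$ above the diagonal. Let $\mathcal F_i$ be generated by $(g_k,v_k)_{k\le i}$. Define
$$\Phi_i(x)=[g_1,\dots,g_i](xI-T_i)^{-1},\qquad\Sigma_i=I+\Phi_i\Phi_i^T,\qquad\xi_i(x)=g_i+\Phi_{i-1}(x)v_i .$$
Given $\mathcal F_{i-1}$, the vector $\xi_i(x)$ has law $N(0,\Sigma_{i-1}(x))$.

The $j$th eigenvector of $T$ is $((x_jI-T_{j-1})^{-1}v_j,1,0,\dots,0)$. Hence the vector $h$ associated with $x_j$ is proportional to $(\Gamma^T\Gamma)^{-1/2}\xi_j(x_j)$. By (P1), outside an event of probability $2e^{-c\sqrt n}$, the eigenvalue $x_j$ is firm whenever
$$\xi_j(x_j)\in\mathcal K:=\{y:\min_ay_a\ge2n^{-1/8}\|y\|\}.$$
Since $\Sigma_{j-1}\succeq I$, comparing Gaussian densities and using (2) gives
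$$q_j:=\mathbb P\big(\xi_j(x_j)\in\mathcal K\mid\mathcal F_{j-1}\big)\ge2^{-m-1}\det\Sigma_{j-1}(x_j)^{-1/2}.$$

Block inversion yields $\Phi_i(x)=[\Phi_{i-1}(x),\ \xi_i(x)/(x-x_i)]$. Therefore, for $i<j$,
$$\det\Sigma_i(x_j)=\det\Sigma_{i-1}(x_j)\Big(1+\frac{\zeta_{ij}}{(x_j-x_i)^2}\Big),$$
where $\zeta_{ij}$ has law $\chi_m^2$ given $\mathcal F_{i-1}$. Setting $\Xi=\sum_j\log\det\Sigma_{j-1}(x_j)$, we obtain
$$\frac m8\,\Xi\le\sum_i\sum_{j>i}\frac1{2(j-i)^2}\,\frac{\zeta_{ij}}4 .$$
For each $i$ the weights sum to less than one, and $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$. Convexity and successive conditioning give $\mathbb Ee^{m\Xi/8}\le2^{mr/2}$, so $\mathbb P(\Xi>8r)\le e^{-mr/2}$.

If $\Xi\le8r$, Jensen's inequality gives $\sum_jq_j\ge e^{-4}2^{-m-1}r$. The product $\prod_je^{q_j}\mathbf 1\{\xi_j(x_j)\notin\mathcal K\}$ has expectation at most one, and Markov's inequality completes the proof. ∎

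### B. An upper bound for all node subsets

**Lemma 5.** *Fix $\varepsilon\in(0,1]$. Let $m\le\log_2n$ and $L_0\le L\le\sqrt n/2$ be deterministic. W.h.p., every admissible $B$ that has a firm eigenvalue of depth at most $L$ satisfies*
$$N(A,B)\le(1+\varepsilon)\,\nu\big((1+\varepsilon)L\big)+C_\varepsilon\,m\,n^{1/4}L^{-1/2}\log n .$$

*Proof.* Put $\delta=L/\sqrt n$, $\tau=n^{-6/\varepsilon}$ and $y_j(t)=e^{-(1-\delta)t}e^{At}Ab_j$. We construct one dual vector and then move it onto every sufficiently large subset.

*Part (a): a dual vector vanishing at the drivers.* Let $r=\lceil\log^3n\rceil$. By Lemma 1, w.h.p. $G$ has at least $r$ eigenvalues in $[0,3r]$. By (P2), w.h.p. they provide an orthonormal frame $Q$ with $A^TQ=Q\Lambda$ and $\|\Lambda\|\le n^{-1/4}$. There are at most $(2n)^m$ admissible matrices, so (P1), (P2) and union bounds show that w.h.p.:

- for every admissible $B$, the $m$ singular values of $B^TQ$ lie in $[\frac13,3]\sqrt{r/n}$;
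- every entry of every real unit left eigenvector has modulus at least $n^{-3}$.

Let $\lambda\ge1-\delta\ge\frac12$ be firm, with $l$ and $h$ as in Definition 2. Choose $\alpha$ with $B^TQ\alpha=h$ and $\|\alpha\|\le3\sqrt{n/r}\,\|h\|$, and set $w_0=(l-Q\alpha)/\sqrt n$. Then
$$\sqrt n\,B^TA^Te^{A^Tt}w_0=\lambda e^{\lambda t}h-B^TQ\Lambda e^{\Lambda t}\alpha .$$
The last term has norm at most $9n^{-1/4}e^{\lambda t}\|h\|\le9n^{-1/8}e^{\lambda t}\min_jh_j$. Hence
$$\|w_0\|\le1,\qquad B^Tw_0=0,\qquad w_0^Ty_j(t)\ge n^{-4}\quad\text{for all }j\text{ and }t\ge0.\tag{3}$$

*Part (b): approximating the trajectories.* Let $A_\delta=A-(1-\delta)I$. An eigenvalue of depth at least $(1+\varepsilon)L$ corresponds to an eigenvalue $\mu$ of $A_\delta$ with $\Re\mu\le-\varepsilon\delta$. W.h.p. the spectral radius of $A$ is at most $1+\delta$, and then $-2s\le\Re\mu\le-s$ implies $|\Im\mu|\le C\sqrt{\delta+s}$.

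This region is covered by $C(1+\sqrt{\delta+s}/s)$ discs of the form $|\mu-a|\le|\Re a|/2$ with $\Re a<0$. Summing over $s=2^i\varepsilon\delta\le3$, we see that $C_\varepsilon\delta^{-1/2}$ discs cover all these eigenvalues. On each disc, for all $t\ge0$,
$$\Big|e^{\mu t}-e^{at}\sum_{k<p}\frac{t^k(\mu-a)^k}{k!}\Big|\le2^{-p}e^{-|\Re a|t}\sum_{k\ge p}\frac{(|\Re a|t)^k}{k!}\le2^{-p}.$$

Assign each of these eigenvalues to one disc containing it, and let $P_a$ be the resulting spectral projectors. Let $\mathcal W$ be spanned by the real invariant subspace of the remaining eigenvalues and by the real and imaginary parts of all the vectors $(A_\delta-aI)^kP_aAb_j$ with $k<p$. By (P3), $y_j(t)$ is within $3n^42^{-p}$ of $\mathcal W$. Taking $p=\lceil C_\varepsilon\log n\rceil$, we get, for all $j$ and $t\ge0$,
$$\operatorname{dist}(y_j(t),\mathcal W)\le\tau n^{-6},\qquad\dim\mathcal W\le d:=\nu((1+\varepsilon)L)+\lceil C_\varepsilon m\delta^{-1/2}\log n\rceil.\tag{4}$$
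Note that $d\ge m$.

*Part (c): moving the dual vector.* Let $k=\lceil(1+\varepsilon)d\rceil\le2d$. We show that $N(A,B)<k+m$, which is trivial if $k>n-m$.

Fix $B$. Conjugation by an orthogonal matrix fixing the columns of $B$ preserves the law of $A$, the number $d$, and the existence of $w_0,\mathcal W$ satisfying (3) and (4). We may therefore fix a matrix for which $w_0,\mathcal W$ exist and conjugate it by a Haar element of this group. The projection of $\mathcal W$ onto the non-driver coordinates is then contained in a uniformly distributed $d$-dimensional subspace $\mathcal W'$. We represent $\mathcal W'$ as the range of an $(n-m)\times d$ Gaussian matrix $\Gamma$.

For a set $S$ of $k$ non-driver nodes, let $\Gamma_S$ consist of the corresponding rows. The distance from a column of $\Gamma_S$ to the span of the others has law $\chi_{k-d+1}$. The least of these distances is at most $\sqrt d\,\sigma_{\min}(\Gamma_S)$. Since $\mathbb P(\chi_q\le\tau)\le\tau^q$,
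$$\mathbb P\big(\sigma_{\min}(\Gamma_S)\le\tau/\sqrt d\ \text{ for some }S\big)\le n^kd\,\tau^{k-d+1}\le n^{-3d}\le n^{-3m}.$$
Also $\|\Gamma\|\le3\sqrt n$, except with probability $2e^{-n/2}$. Both bounds remain $o(1)$ after summing over all admissible $B$.

Outside these events, the coordinate projection $\mathcal W'\to\mathbb R^S$ has least singular value at least $\tau/(3n)$ for every $S$. Hence there is a vector $w$ supported on $S$ with $\|w\|\le3n/\tau$ and $w-w_0\perp\mathcal W'$. Since $w$ and $w_0$ vanish at the drivers, also $w-w_0\perp\mathcal W$. By (3) and (4),
$$w^Ty_j(t)\ge n^{-4}-(1+3n/\tau)\,\tau n^{-6}>0 .$$
Thus $w^Te^{At}b_j$ vanishes at $t=0$ and is strictly increasing, so $w$ is a nonzero dual vector. By Lemma 2, no controllable subset contains $k$ non-driver nodes. ∎

### C. A fixed number of inputs

For fixed $m$, the lower bound comes from the transient response up to times of order $\sqrt{n\log n}$. We first estimate the Krylov matrix on this scale.

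**Lemma 6.** *Let $\gamma=1/100$, $M=\lfloor\sqrt{\gamma n\log n}\rfloor$ and $K=[e_1,Ae_1,\dots,A^Me_1]$. Then*

*(i) $\mathbb E\|A^ke_1\|^2\le n^\gamma$ for $0\le k\le M$;*

*(ii) w.h.p. $\sigma_{\min}(K)\ge n^{-1/4-2\gamma}$.*

*Proof. Statement (i).* For $k\ge1$, expand $\mathbb E\operatorname{tr}G^{2k}$ by Wick's formula. Each summation index occurs once as a row index and once as a column index. The equalities imposed by a pairing therefore form a disjoint union of cycles. If there are $q$ cycles, the pairing contributes $n^q$.

To pass to $\sum_{i,i'}(G^k)_{i1}(G^k)_{i'1}$, we split each of the two indices joining the factors $G^k$ into two copies, and fix the column copies to $1$. Splitting two vertices of a union of cycles adds at most one component, and at least one component becomes fixed. So the same pairing contributes at most $n^q$.

All Wick terms are nonnegative, so restricting to $i=i'$ cannot increase the sum. By (P5),
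$$\mathbb E\|A^ke_1\|^2\le\prod_{j=0}^{k-1}(1+2j/n)\le e^{k^2/n}\le n^\gamma .$$

*Statement (ii).* Successive Householder reflections fixing $e_1$ reduce $A$ to an upper Hessenberg matrix $\tilde A$ with independent entries. Those on and above the diagonal are $N(0,1/n)$, and $\beta_j=\tilde A_{j+1,j}$ satisfies $n\beta_j^2\sim\chi^2_{n-j}$. Put $\omega_k=\beta_1\cdots\beta_k$ and define
$$p_0=1,\qquad p_k(z)=zp_{k-1}(z)-\sum_{i=1}^k\tilde A_{ik}\,\beta_i\cdots\beta_{k-1}\,p_{i-1}(z).$$
By induction, $p_k(\tilde A)e_1=\omega_ke_{k+1}$. Let $P$ be the matrix whose columns are the coefficient vectors of $p_0,\dots,p_M$. Then $KP$ has orthogonal columns of norms $\omega_k$, so $\sigma_{\min}(K)\ge\min_k\omega_k/\|P\|$.

Let $a_k$ be the expected squared norm of the coefficient vector of $p_k$. Independence and $\mathbb E\beta_j^2\le1$ give $a_k\le a_{k-1}+n^{-1}\sum_{i<k}a_i$. Hence $a_k\le\prod_{j\le k}(1+j/n)\le n^\gamma$, and Markov's inequality gives $\|P\|\le n^{1/4+\gamma}$ w.h.p.

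Finally, $\omega_k^{-2}$ is a submartingale with $\mathbb E\omega_M^{-2}=\prod_{j=1}^M\frac n{n-j-2}\le n^\gamma$. By Doob's inequality, $\min_k\omega_k\ge n^{-\gamma}$ w.h.p. ∎

**Theorem 1.** *Under Assumptions 1 and 2, fix $m\ge1$ and let $B$ be prescribed. Then w.h.p.*
$$c\,n^{1/4}(\log n)^{3/4}\le N(A,B)\le Cm\,n^{1/4}(\log n)^{3/4}.$$
*The bounds with $m=1$ also hold w.h.p. for $N_1^\star$.*

*Proof. Upper bound.* Apply Lemma 1(i) to $J=[\sqrt n-2L_0,\sqrt n-L_0]$ with $s=\sqrt m$, and then Lemma 4. W.h.p. there is a firm eigenvalue of depth at most $2L_0$. When $m=1$ this holds for all $B$ at once, because every real eigenvalue is then firm. Lemma 5 with $L=2L_0$ and $\varepsilon=1$, together with Lemma 1(ii), gives the bound.

*Lower bound.* We use only the first input, and by symmetry take $b_1=e_1$. With $\gamma,M,K$ as in Lemma 6, set
$$U=\sqrt{M/10},\qquad\Delta=(\gamma\log n)^{-1/2},\qquad d=\lfloor U/(2\Delta)\rfloor\asymp n^{1/4}(\log n)^{3/4}.$$
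For $1\le i\le d$, let $s_i=U/2+i\Delta$ and $t_i=s_i^2\le M/10$. Let $Y$ have columns $e^{-t_i}e^{At_i}e_1$, and let $\Pi_{ki}=e^{-t_i}t_i^k/k!$ for $0\le k\le M$. When $\|A\|\le3$, we have $\|Y-K\Pi\|\le e^{-cM}$.

The large-argument expansion of the modified Bessel function $I_0$ gives
$$(\Pi^T\Pi)_{ij}=e^{-t_i-t_j}I_0(2s_is_j)+O(e^{-cM})=\frac{e^{-(i-j)^2\Delta^2}+O(1/M)}{\sqrt{4\pi s_is_j}} .$$
By Poisson summation, the symbol of the Toeplitz matrix $(e^{-(i-j)^2\Delta^2})$ is
$$\frac{\sqrt\pi}\Delta\sum_{q\in\mathbb Z}e^{-(\theta+2\pi q)^2/(4\Delta^2)}\ge n^{-5\gamma/2}.$$
The errors $O(1/M)$ form a matrix of norm $O(d/M)=n^{-1/4+o(1)}$. Thus $\sigma_{\min}(\Pi)\ge n^{-1/8-2\gamma}$. Lemma 6(i) also gives $\mathbb E\|K\Pi\mathbf 1\|\le dn^{\gamma/2}$, where $\mathbf 1$ is the all-ones vector. With Lemma 6(ii), we obtain w.h.p.
$$\sigma_{\min}(Y)\ge n^{-3/8-5\gamma},\qquad\|Y\mathbf 1\|\le n^{1/4+\gamma}.\tag{5}$$

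We now select nodes at which the state $Y\mathbf 1$ is very small. Delete the first row of $Y$ to obtain $Y'$, and write $Y'\mathbf 1=\|Y'\mathbf 1\|\hat x$ with $\|\hat x\|=1$. By interlacing, the $d-1$ largest singular values of $Y'$ are at least $\sigma_{\min}(Y)$. So there is a $(d-2)$-dimensional subspace $V\perp\hat x$ whose orthogonal projector $P_V$ satisfies
$$\|Y'^Tw\|\ge\sigma_{\min}(Y)\,\|P_Vw\|\quad\text{for all }w.$$
Rotations fixing $e_1$ preserve the law of $A$ and the event (5). We may therefore take $\hat x$ uniform on the sphere and, given $\hat x$, take $V$ uniform in $\hat x^\perp$.

Let $S$ index the $k=\lfloor d/10\rfloor$ entries of $\hat x$ of least modulus. Among $n-1$ independent standard normal variables, w.h.p. at least $k$ have modulus at most $3k/n$. Hence w.h.p. $|\hat x_i|\le6kn^{-3/2}$ on $S$. Conditionally on $\hat x$, apply (P1) to $V$ and to the projection of $\mathbb R^S$ onto $\hat x^\perp$. We find that w.h.p. every unit vector $w$ supported on $S$ satisfies
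$$|\hat x^Tw|\le6(k/n)^{3/2},\qquad\|P_Vw\|\ge\tfrac14\sqrt{d/n}.$$
By (5), uniformly over such $w$,
$$\frac{|\mathbf 1^TY^Tw|}{\|Y^Tw\|}\le Cn^{5/8+6\gamma}\,\frac dn=n^{-1/8+6\gamma+o(1)}\to0 .$$
For a dual vector, $Y^Tw$ has nonnegative entries, so this ratio would be at least one. By Lemma 2, $S$ is unilaterally controllable. ∎

### D. A growing number of prescribed inputs

With many inputs the cap dominates the transient contribution, and its random depth determines the limit law.

**Theorem 2.** *Under Assumptions 1 and 2, let $B$ be prescribed, with $m/\log\log n\to\infty$ and $2^m=o(\sqrt n)$. Then, for every $x>0$,*
$$\mathbb P\big(N(A,B)>x\,2^{3m/2}n^{1/4}\big)\to e^{-(x/\kappa)^{2/3}},\qquad\kappa=\frac{2^{7/4}}{3\pi^{1/4}} .$$

*Proof.* Fix $t>0$ and set $L=t\sqrt{2\pi}\,2^{m-1}$. We claim that w.h.p. every blocking eigenvalue of depth less than $L$ is firm, and that the probability that there is none tends to $e^{-t}$.

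The claim implies the theorem. Indeed, $\nu(L)=(\kappa t^{3/2}+o(1))2^{3m/2}n^{1/4}$ by Lemma 1(ii). If no eigenvalue of depth less than $L$ is blocking, then $N(A,B)\ge\nu(L)$ by Lemma 3. If one is firm, Lemma 5 gives $N(A,B)\le((1+\varepsilon)^{5/2}+o(1))\nu(L)$ outside an event of vanishing probability. Since $t$ and $\varepsilon$ are arbitrary, the limit follows.

*Reduction to Gaussian signs.* Write $A=OA'O^T$, with $A'$ distributed as $A$ and $O$ an independent Haar matrix, and write $O^TB=\Gamma(\Gamma^T\Gamma)^{-1/2}$. W.h.p. $A'$ has $O(2^m)$ real eigenvalues of depth less than $L$. Let $l_a$ be their unit left eigenvectors, and put $X_a=\Gamma^Tl_a$.

The directions of $X_a$ and $B^TOl_a$ are both uniform, and by (P1) they are w.h.p. within $2n^{-1/4}$ of each other for all $a$. By (2) and a union bound, w.h.p. none of these unit vectors has both constant sign and an entry of modulus below $n^{-1/8}$. On this event, being blocking, being firm, and having $X_a$ of constant sign are equivalent.

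*Eigenvector correlations.* Let $\ell=\log^5n$. Fill $[\sqrt n-L,\sqrt n-L_0]$ with *cells* of length $\ell^2$ separated by gaps of length $\ell$. The rest of $[\sqrt n-L,\sqrt n+L_0]$ has length $o(L)$, so by a first moment bound it w.h.p. contains no blocking eigenvalue. By Lemma 1(i) and the boundedness of the correlation functions, the cells w.h.p. contain $R=(1+o(1))t2^{m-1}$ eigenvalues, and $o(R^2)$ pairs of them share a cell.

Apply (P2) to two real eigenvalues of $\sqrt nA'$ at distance $s$. It shows that $\arcsin|l_a^Tl_b|$ has the law of $\arctan(|g|/s)$, with $g$ standard normal. Thus w.h.p. $|l_a^Tl_b|\le\log^{-4}n$ for all pairs in different cells.

Put $\theta_{ab}=\frac12+\frac1\pi\arcsin|l_a^Tl_b|$. Summing over distinct eigenvalues in a common cell gives
$$\mathbb E\sum\theta_{ab}^m\le CL\int_0^{\ell^2}\mathbb E\Big(\frac12+\frac1\pi\arctan\frac{|g|}s\Big)^mds=o(L).$$
Here the region $|g|\le s$ contributes at most $\ell^2(3/4)^m\to0$ to the integral. The contribution of $|g|>s$ tends to zero by dominated convergence. Hence $\sum\theta_{ab}^m=o(R)$ w.h.p.

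*Poisson limit.* Condition on a matrix $A'$ with these properties. The $m$ coordinates of the family $(X_a)$ are independent Gaussian families with covariances $l_a^Tl_b$.

Take a fixed number of eigenvalues, and set the covariances between different cells to zero. This changes the square root of their covariance matrix by $O(\log^{-2}n)$. Couple the two Gaussian vectors through these square roots. Two centered jointly Gaussian variables at angle $\vartheta$ differ in sign with probability $\vartheta/\pi$. So the probability of each sign pattern changes by $O(\log^{-2}n)=o(1/m)$.

It follows that, for $k$ eigenvalues in distinct cells, each $X_a$ has constant sign with joint probability $(1+o(1))2^{k(1-m)}$. If we add one more eigenvalue $b$ from the cell of $a$, this probability is at most
$$2^{k+1}\big(2^{-k}\theta_{ab}+o(1/m)\big)^m\le C_k2^{-km}\theta_{ab}^m .$$
Let $Z_i$ count the eigenvalues in cell $i$ for which $X_a$ has constant sign. For any $k$ distinct cells,
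$$0\le\prod_iZ_i-\prod_i\mathbf 1\{Z_i>0\}\le\sum_i\binom{Z_i}2\prod_{j\ne i}Z_j .$$
The $k$th factorial moment of $\sum_i\mathbf 1\{Z_i>0\}$ is therefore
$$(1+o(1))(2^{1-m}R)^k+O_k\Big(2^{-km}R^{k-1}\sum\theta_{ab}^m\Big)\to t^k .$$
This count converges in law to a Poisson variable of mean $t$, which proves the claim. ∎

**Remark 1.** Theorem 1 of [8] (arXiv version) asserts that the invariant plane of every complex mode excited by the inputs is unilaterally reachable. Since $A$ has $O(\sqrt n)$ real eigenvalues w.h.p., this would give $N(A,e_1)\ge n-O(\sqrt n)$, contrary to our Theorem 1. The argument in [8] treats the modes separately, although they share the same input. Section V ends with a four-node counterexample. None of our proofs relies on that theorem.

## V. Greedy input placement

Lemma 3 suggests choosing the inputs so that the rightmost real eigenvalues are not blocking. Let $2\le m\le\log_2n$ and
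$$r=\lfloor2^{m-3}\log_2(n/2)\rfloor .$$
Let $\mathcal U$ consist of the $r$ largest real eigenvalues, or of all of them if there are fewer.

### Step 1. Halving the blocking set

For $j=1,\dots,m-2$, place an input on node $j$, with the sign that leaves the fewest blocking elements in $\mathcal U$. After each placement, remove the non-blocking elements from $\mathcal U$.

Every input after the first at least halves $|\mathcal U|$, and removed elements never become blocking again. At the end, $|\mathcal U|\le2^{3-m}r\le\log_2(n/2)$.

### Step 2. Removing the remaining elements

Associate with each unused node $i$ the signs of the $i$th entries of the left eigenvectors belonging to $\mathcal U$. There are at most $n/2$ sign patterns and more than $n/2$ unused nodes, so two nodes $i,i'$ share a pattern. Append the columns $e_i$ and $-e_{i'}$, and call the resulting matrix $\widetilde B$.

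None of the $r$ largest real eigenvalues is blocking for $\widetilde B$. A controllable subset is then obtained by selecting independent rows of a basis of the subspace $E$ in Lemma 3. Given the eigendecomposition of $A$, the procedure takes $O(n^3)$ arithmetic operations.

**Theorem 3.** *Under Assumptions 1 and 2, let $2\le m\le\log_2n$. Then w.h.p.*
$$c\min\{n,\ n^{1/4}(2^m\log n)^{3/2}\}\le N(A,\widetilde B)\le N_m^\star\le Cm^{9/4}\,n^{1/4}(2^m\log n)^{3/2}.$$
*In particular, w.h.p. $\widetilde B$ is optimal within a factor $O(m^{9/4})$, and $N_m^\star$ has order $n^{1/4}(\log n)^{3/2}$ for each fixed $m\ge2$.*

*Proof. Lower bound.* Let $L=\min\{r,\sqrt n\}$, so that $L/L_0\to\infty$. The expected number of real eigenvalues of depth less than $L_0$ is $O(L_0)$. By Lemma 1(i), w.h.p. there are $(1+o(1))L/\sqrt{2\pi}<r$ real eigenvalues of depth less than $L$. None of them is blocking, so Lemmas 3 and 1(ii) give the bound.

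*Upper bound.* Let $L=C_1m^{3/2}2^m\log n$, with $C_1$ a large constant. If $L>\sqrt n/2$, the bound follows from $N_m^\star\le n$.

Otherwise, Lemma 1(i) provides w.h.p. at least $cC_1m2^m\log n$ real eigenvalues of $G$ of depth at most $L$, with gaps at least $\sqrt m$. By Lemma 4, the conditional probability that some admissible $B$ has no firm eigenvalue among them is at most
$$(2n)^m\big(2n^{-cC_1m}+2e^{-c\sqrt n}\big)=o(1).$$
Lemma 5 with $\varepsilon=1$ and Lemma 1(ii) now give $N_m^\star\le Cn^{1/4}L^{3/2}$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the least number $m^\star$ of inputs that can make the whole network unilaterally controllable satisfies w.h.p.*
$$\tfrac12\log_2n-\tfrac52\log_2\log n-C\le m^\star\le\tfrac12\log_2n-\log_2\log n+C .$$

*Proof.* The upper bound of Theorem 3 is less than $n$ when $2^m\le c\sqrt n/(\log n)^{5/2}$. Since $N_m^\star$ is nondecreasing in $m$, this gives the first inequality.

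By Lemma 1(i), the boundedness of $\rho$ and the symmetry $G\mapsto-G$, w.h.p. there are fewer than $\sqrt n$ real eigenvalues. Once $r\ge\sqrt n$, the matrix $\widetilde B$ has no blocking eigenvalue, and Lemma 3 gives $N(A,\widetilde B)=n$. ∎

### Illustration on a directed cycle

Let $A$ be the adjacency matrix of the directed cycle on four nodes with unit weights. It is generic, with spectrum $\{1,-1,\mathrm i,-\mathrm i\}$.

For $B=e_1$, every state reachable from the origin is nonnegative, because $e^{At}$ has nonnegative entries. Hence no node is unilaterally controllable. Theorem 1 and Corollary 2 of [8] would instead give two controllable nodes from the pair $\pm\mathrm i$.

The real left eigenvectors are $(1,1,1,1)$ and $(1,-1,1,-1)$, so nodes 1 and 3 share a sign pattern. Step 2, applied to both real eigenvalues, gives $B=[e_1,-e_3]$. No eigenvalue is then blocking, and all four nodes are controllable.

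## VI. Conclusions

We have determined how the number of unilaterally controllable nodes scales in complete directed Gaussian networks with inputs on distinct nodes. For every fixed number of inputs we obtained its exact order, under both prescribed and optimal placement. For a growing number of inputs we found the exponential rate $2\sqrt2$, a limit law for prescribed inputs in the range of Theorem 2, and the number of inputs needed for complete controllability up to $O(\log\log n)$.

The factor $m^{9/4}$ in Theorem 3 remains a gap when $m$ grows, and we have not identified the leading constants for fixed $m$. Our proofs use orthogonal invariance, so sparse or non-Gaussian networks will need other arguments. The results also place no limit on control energy, and it would be useful to know how many nodes remain controllable under an energy budget.

## References

[1] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

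[2] J. Gao, Y.-Y. Liu, R. M. D'Souza and A.-L. Barabási, "Target control of complex networks," *Nature Communications*, vol. 5, 2014.

[3] K. Luh and S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," *Electronic Journal of Probability*, vol. 26, 2021.

[4] S. H. Saperstone and J. A. Yorke, "Controllability of linear oscillatory systems using positive controls," *SIAM Journal on Control*, vol. 9, 1971.

[5] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM Journal on Control*, vol. 10, 1972.

[6] G. Lindmark and C. Altafini, "Controllability of complex networks with unilateral inputs," *Scientific Reports*, vol. 7, 2017.

[7] J. Eden, Y. Tan, D. Lau and D. Oetomo, "On the positive output controllability of linear time invariant systems," *Automatica*, vol. 71, 2016.

[8] C. Ancona, F. Lo Iudice, A. Coppola, P. De Lellis and F. Garofalo, "Partial controllability of network dynamical systems with unilateral inputs," arXiv:2202.05524, 2022.

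[9] P. Bourgade and G. Dubach, "The distribution of overlaps between eigenvectors of Ginibre matrices," *Probability Theory and Related Fields*, vol. 177, 2020.

[10] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case," *Systems & Control Letters*, vol. 40, 2000.

[11] D. J. Kleitman and J. Spencer, "Families of $k$-independent sets," *Discrete Mathematics*, vol. 6, 1973.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[13] A. Edelman, "The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law," *Journal of Multivariate Analysis*, vol. 60, 1997.

[14] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations," arXiv:2005.08930, 2020.

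[15] H.-J. Sommers and W. Wieczorek, "General eigenvalue correlations for the real Ginibre ensemble," *Journal of Physics A*, vol. 41, 2008.

[16] P. J. Forrester and A. Mays, "A method to calculate correlation functions for $\beta=1$ random matrices of odd size," *Journal of Statistical Physics*, vol. 134, 2009.

[17] H.-J. Sommers and B. A. Khoruzhenko, "Schur function averages for the real Ginibre ensemble," *Journal of Physics A*, vol. 42, 2009.
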